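# Model Checking Hypernode Automata: A Trichotomy by Variable Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which types of program variables hypernode automata can be model checked. Bartocci, Henzinger, Nickovic and Oliveira da Costa stated that the problem is decidable over every finite domain. We show that it is decidable exactly when the domain has at most two values or there is only one variable. Otherwise it is equivalent to truth in first-order arithmetic. In the decidable cases, every fixed specification can be checked in polynomial space, whatever its quantifier alternation. More generally, we equip each variable with an arbitrary graph of permitted value changes. These graphs lead to three cases: decidable, decidable only without quantifier alternation, and undecidable even without alternation. In the last two cases we give the exact complexity of every alternation level. For all variable types, fixed specifications with negation-free universal formulas, such as declassifying observational determinism, can be checked in nondeterministic logarithmic space.

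## 1 Introduction

Information-flow policies relate several executions of a system, which makes them hyperproperties [7]. In a concurrent system, related executions need not advance at the same speed. Several temporal logics allow for this, and their model-checking problems are undecidable [4, 6, 13].

Bartocci, Henzinger, Nickovic and Oliveira da Costa [1] proposed *hypernode automata* as a decidable alternative. The transitions of such an automaton synchronize executions on actions. Its nodes carry first-order formulas that compare the stutter-reduced value sequences of program variables in the prefix order. The main theorem of [1] states that model checking is decidable over action-labeled Kripke structures. The stated running time is $O(|\mathcal H|\cdot 2^{|A|+n|K|^m})$ for an automaton $\mathcal H$ with actions $A$, a structure $K$, $m$ variables and $n$ quantifiers per node.

That theorem is false already for two variables with three values each. For Boolean variables decidability does hold, but it needs a different proof, and the stated running time is impossible. We replace the theorem by an exact classification. Wherever the full problem is decidable, we also lower the bound for fixed specifications from exponential time to polynomial space.

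The classification depends on the graph of value changes that each variable may perform. A variable is *branching* if some value lies on two different simple cycles of its graph. It is *periodic* if it is not branching but its graph has a cycle. Boolean variables and modular counters are periodic, while unrestricted variables with three or more values are branching.

Section 2 shows where the argument of [1] fails, and Section 3 gives the definitions. Section 4 develops the algorithms and the matching lower bounds. Section 5 discusses earlier work.

#### Summary of contributions

Suppose there are $b$ branching and $p$ periodic variables. Let $\mathsf E_k$ denote the node formulas with $k$ quantifier blocks, the first of them existential. Theorems 11 and 18 give the following picture.

| variables | $\mathsf E_1$ | $\mathsf E_k$, $k\ge2$ | all formulas |
|---|---|---|---|
| $b=0$, or $b=1$ and $p=0$ | in PSPACE | decidable | decidable; in PSPACE for each fixed automaton |
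| $b=1$ and $p\ge1$ | PSPACE-complete | $\Sigma^0_{k-1}$-complete | equivalent to first-order arithmetic |
| $b\ge2$ | $\Sigma^0_1$-complete | $\Sigma^0_k$-complete | equivalent to first-order arithmetic |

We also settle decidability for each individual quantifier prefix (Corollary 20). The observational-determinism policies of [1] can be checked in NL over any fixed variables and domain (Theorem 11). The independence formula of [1] is undecidable for two branching variables (Proposition 14).

## 2 Motivating Example

Let $x$ and $y$ range over $\{0,1,2\}$. The excursions $0\to1\to0$ and $0\to2\to0$ survive stutter reduction, so each variable can spell binary words. Given pairs of binary words $(u_i,v_i)$, consider a program that repeats the following one or more times: choose $i$, spell $u_i$ on $x$, and spell $v_i$ on $y$. Some execution gives $x$ and $y$ the same stutter-reduced sequence iff this instance of Post's correspondence problem has a solution. One trace quantifier expresses that question.

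The algorithm in [1, Section 4.2] translates a Kripke structure into a *stutter-free automaton*, which keeps a separate pointer into the structure for each variable. Nothing forces these pointers to follow the same path. Take two isolated worlds, both of them entry and exit worlds, with $(x,y)=(0,1)$ and $(x,y)=(1,0)$. The variables differ on every path, yet the resulting automaton accepts $(0,0)$.

No other translation into stutter-free automata works, even for Boolean variables. If $x$ changes twice for every change of $y$, the reduced sequences have lengths $2n+1$ and $n+1$. A finite automaton that reads them in lockstep cannot recognize this relation.

Boolean variables are nevertheless special. A reduced Boolean sequence is determined by its first value and its length, so it can be treated arithmetically. Encoding larger domains in bits does not extend this argument, because the bits would be stutter-reduced separately.

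## 3 Hypernode Automata

We recall the definitions of [1] and then add variable types. Throughout, $X$ is a nonempty finite set of variables, $\Sigma$ is a finite domain, and $A$ is a finite set of actions.

### 3.1 Hypernode Logic

A *history* is a nonempty word over $\Sigma$ with no two equal adjacent letters. A segment $v_0\dots v_n$ of valuations in $\Sigma^X$ has a *history tuple* $\tau$, where $\tau(x)$ is obtained from $v_0(x)\dots v_n(x)$ by contracting each block of equal letters. Formulas are generated by
$$\varphi ::= \exists\pi\,\varphi \mid \neg\varphi \mid \varphi\wedge\varphi \mid x(\pi)\precsim y(\pi').$$
They are evaluated on a set $T$ of history tuples, over which the trace variables range. If $\pi,\pi'$ denote $\tau,\tau'$, the atom holds iff $\tau(x)$ is a prefix of $\tau'(y)$.

We also use $\vee$ and $\forall$ as primitives. We write $s\approx t$ for $s\precsim t\wedge t\precsim s$, and $s\prec t$ for $s\precsim t\wedge\neg(t\precsim s)$. The class $\mathsf E_k$ consists of the prenex sentences with $k$ alternating, possibly empty, quantifier blocks, the first of which is existential. The class $\mathsf A_k$ is its dual. Sentences in $\mathsf E_1\cup\mathsf A_1$ are *alternation-free*.

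**Example 1.** In [1], observational determinism [23] for a set $L$ of public variables is written as
$$\forall\pi\forall\pi'\bigwedge_{l\in L}\big(l(\pi)\precsim l(\pi')\vee l(\pi')\precsim l(\pi)\big).$$
The two other variants given there are also universal and negation-free. Independence of $x$ and $y$ is
$$\varphi_{\rm ind}=\forall\pi\forall\pi'\exists\rho\,\big(x(\pi)\precsim x(\rho)\wedge y(\pi')\precsim y(\rho)\big).$$

### 3.2 Hypernode Automata

An *action-labeled trace* is a finite or infinite sequence over $\Sigma^X\times(A\cup\{\varepsilon\})$. Its action sequence lists its labels other than $\varepsilon$. For a set $R$ of traces and $u\in A^*$, let $R[u]$ contain the traces whose action sequence begins with $u$. Cut each of them after every position that carries an action. For $1\le i\le|u|$, the *$i$-th slice* of $R[u]$ is the set of history tuples of the $i$-th pieces.

**Definition 2.** A *hypernode automaton* $\mathcal H=(Q,\hat q,\gamma,\delta)$ has a finite set $Q$ of nodes, an initial node $\hat q$, a sentence $\gamma(q)$ for each node, and a transition function $\delta:Q\times A\to Q$. It *accepts* $R$ if, whenever $R[a_1\dots a_n]\neq\emptyset$ and $1\le i\le n$, the $i$-th slice of $R[a_1\dots a_n]$ satisfies $\gamma(\delta(\hat q,a_1\dots a_{i-1}))$.

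We write $\mathcal H_\varphi$ for the automaton with one action and one node, labeled $\varphi$.

### 3.3 Signatures

A directed graph is *branching* if some vertex lies on two different simple cycles. It is *periodic* if it is neither branching nor acyclic. We identify a walk with its nonempty sequence of vertices.

**Definition 3.** A *signature* $G$ assigns to each $x\in X$ a directed graph $G_x$ without self-loops on a nonempty subset of $\Sigma$. The variable $x$ is branching, periodic or acyclic if $G_x$ is.

For a history $u$, let the vector $\mathrm{cnt}(u)\in\mathbb N^{\Sigma\cup\Sigma^2}$ indicate the first letter of $u$ and count the occurrences of each factor of length two. Its entries sum to $|u|$.

**Lemma 4.** *If $u$ and $v$ are walks in a graph that is not branching, and $\mathrm{cnt}(u)=\mathrm{cnt}(v)$, then $u=v$.*

*Proof.* Suppose $u\ne v$, and delete their common initial edges. The remaining walks have the same multiset of edges and leave the same vertex $s$ by different edges $e$ and $e'$. The walk that starts with $e$ uses $e'$ later, so it returns to $s$. Hence $e$ lies on a simple cycle through $s$. By symmetry so does $e'$, and the two cycles differ. ∎

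## 4 Model Checking

### 4.1 Action-labeled Kripke Structures

An action-labeled Kripke structure $K$ has a finite set $W$ of worlds, valuations $V(w)\in\Sigma^X$, and transitions $w\xrightarrow{a}w'$ with $a\in A\cup\{\varepsilon\}$. A finite or infinite path $w_0\xrightarrow{a_0}w_1\xrightarrow{a_1}\cdots$ has the trace $(V(w_0),a_0)(V(w_1),a_1)\cdots$.

The structure *conforms* to $G$ if, for each $x$, all values of $x$ are vertices of $G_x$, and each $\varepsilon$-transition either keeps $x$ or changes it along an edge of $G_x$. If every $G_x$ is the complete graph on $\Sigma$, all structures conform. That is the setting of [1].

> **Model-checking problem $\mathrm{MC}(G)$.** Given a structure $K$ that conforms to $G$, a world $w_0$, and a hypernode automaton $\mathcal H$, does $\mathcal H$ accept the set of traces of paths from $w_0$?

An *open structure* $S=(K,I,O)$ adds sets $I,O\subseteq W$ of entry and exit worlds. Let $T(S)$ be the set of history tuples of the segments $V(w_1)\dots V(w_n)$, where $n\ge1$ and $w_1\xrightarrow{\varepsilon}\cdots\xrightarrow{\varepsilon}w_n$ leads from $I$ to $O$. All structures below conform to $G$, so every history of $x$ is a walk in $G_x$.

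A *counting automaton* is a nondeterministic finite automaton with transition labels in $\{0,1\}^d$. Its *totals* are the sums of the labels along its accepting runs. We use three known results.

* **(T1)** The totals of a counting automaton with $N$ states form a finite union of sets $\mathbf b+\mathbb N\mathbf p_1+\dots+\mathbb N\mathbf p_d$, where the vectors have entries at most $(2N)^{O(d^2)}$. This union is computable, in polynomial time for fixed $d$. This follows from [22, Theorem 4.1] by spelling each label as a word over $d$ letters, which multiplies the number of states by at most $2^d$.
* **(T2)** Suppose $m$ linear inequalities have integer coefficients and constants of absolute value at most $a$. If they have a solution in $\mathbb N^d$, they have one with entries at most $(d+m)(ma)^{2m+1}$ [17].
* **(T3)** Presburger arithmetic is decidable. For any fixed number of quantifiers it lies in the polynomial hierarchy [11].

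### 4.2 Model Checking Hypernodes

#### No branching variable

**Proposition 5.** *If no variable is branching, then $T(S)\models\varphi$ is decidable. For fixed $G$ and $\varphi$ it is in PSPACE.*

*Proof.* Represent $\tau$ by the vector $(\mathrm{cnt}(\tau(x)))_{x\in X}$, of dimension $d=|X|(|\Sigma|+|\Sigma|^2)$. The vectors of $T(S)$ are the totals of a counting automaton with $|W|+1$ states. Its first transition chooses an entry world and records the initial values. Its other transitions follow $\varepsilon$-transitions of $K$ and record the changes. By (T1), these vectors are defined by a formula
$$D(\mathbf c)=\exists\lambda_1\dots\lambda_d\ \bigvee_j\Big(\mathbf c=\mathbf b_j+\sum_i\lambda_i\mathbf p_{j,i}\Big).$$

For $y\in X$, let $P_y$ contain the pairs $(\mathrm{cnt}(u'),\mathrm{cnt}(v'))$ where $v'$ is a walk in $G_y$ and $u'$ is a nonempty prefix of $v'$. These pairs are the totals of a counting automaton that depends only on $G$, so $P_y$ is effectively Presburger-definable.

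A history $u$ is a prefix of a walk $v$ in $G_y$ iff $(\mathrm{cnt}(u),\mathrm{cnt}(v))\in P_y$. For the nontrivial direction, let $u',v'$ witness membership. The history $u$ has the same first letter and edges as $u'$, so it is a walk in $G_y$. Lemma 4 then gives $u=u'$ and $v=v'$.

Replace each trace quantifier of $\varphi$ by $d$ number quantifiers relativized to $D$. Replace each atom $x(\pi)\precsim y(\pi')$ by the definition of $P_y$. The resulting Presburger sentence is true iff $T(S)\models\varphi$. For fixed $G$ and $\varphi$, it is computed in polynomial time and has a fixed number of quantifiers. Now apply (T3). ∎

#### One variable with cycles

Write $\sqsubseteq$ for the prefix order. The next lemma uses the standard decomposition of a tree along a path (cf. [14]).

**Lemma 6.** *Fix $\Sigma$ and a first-order sentence $\chi$. Given nondeterministic finite automata (NFAs) for $L_1,\dots,L_r\subseteq\Sigma^*$, one can decide $(\Sigma^*,\sqsubseteq,L_1,\dots,L_r)\models\chi$ in polynomial space.*

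*Proof.* Consider the product of the subset automata of the NFAs. Each of its states has polynomial size. For a state $q$, let $t_q$ be the tree $(\Sigma^*,\sqsubseteq)$ in which $u$ is labeled by the indices of the accepting components of $q\cdot u$. Let $\mathrm{tp}_m$ denote the first-order type of quantifier rank $m$, which takes finitely many values.

We show by induction on $m$ that $q\mapsto\mathrm{tp}_m(t_q)$ is computable in polynomial space. The lemma follows by taking the initial state and the rank of $\chi$. The case $m=0$ is trivial.

The type $\mathrm{tp}_{m+1}(t_q)$ is determined by the set of types $\mathrm{tp}_m(t_q,u)$ for $u\in\Sigma^*$. For $u=a_1\dots a_n$, put $q_i=q\cdot a_1\dots a_i$. Let $\hat u$ be the word with positions $0,\dots,n$ whose $i$-th letter lists

* the root label of $t_{q_i}$,
* the direction $a_{i+1}$, or $\bot$ if $i=n$, and
* the type $\mathrm{tp}_m(t_{q_i\cdot a})$ for each $a\in\Sigma$.

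We claim that $\mathrm{tp}_m(\hat u)$ and the last letter of $\hat u$ determine $\mathrm{tp}_m(t_q,u)$, independently of the NFAs. Take two pointed trees that agree on these data, and play the $m$-round Ehrenfeucht–Fraïssé game. A node chosen by Spoiler is either the path node at some position $i$, or lies in a subtree that leaves the path at $i$. Duplicator matches $i$ with a position $j$ by her strategy on the words. She answers with the path node at $j$, or by her strategy on the two corresponding subtrees, which have the same type.

This preserves labels, and it preserves the order among nodes attached to one position. A node attached to an earlier position precedes a node attached to a later one iff it is a path node, and otherwise the two are incomparable. The last positions correspond to each other, since only they carry $\bot$. This proves the claim.

Equality of word types is a congruence of finite index, so a fixed finite automaton computes $\mathrm{tp}_m(t_q,u)$ from $\hat u$. To test whether a given type occurs, guess $u$ letter by letter. Store only $q_i$ and the state of that automaton, and compute the letters of $\hat u$ by the induction hypothesis. Savitch's theorem completes the induction step. ∎

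**Proposition 7.** *If at most one variable is not acyclic, then $T(S)\models\varphi$ is decidable, and it is in PSPACE for fixed $G$ and $\varphi$. The same holds for every signature if $T(S)$ is replaced by the product of its projections to the single variables.*

*Proof.* An acyclic variable has finitely many possible histories. Fix the histories of all variables but the exceptional one. The histories of the remaining variable are then accepted by an NFA that follows $K$ and tracks the progress of the others. So $T(S)$ is a union of products $\prod_xL_x$ of regular languages. For fixed $G$, the number of products is fixed and the NFAs have $O(|W|)$ states. The product of the projections has the same form.

Replace each trace quantifier by $|X|$ word quantifiers, relativized to this union. The result is a first-order sentence about $(\Sigma^*,\sqsubseteq)$ with regular predicates, which is decidable by Rabin's theorem [18]. For fixed $G$ and $\varphi$ the sentence is fixed, and Lemma 6 applies. ∎

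The second statement covers the semantics that independent pointers suggest, in which each variable follows its own path. Definition 2 uses a different semantics, since there all histories in a tuple come from one trace.

#### Alternation-free formulas

**Definition 8.** An atom $x(\pi)\precsim y(\pi')$ is *hard* if the intersection graph $G_x\cap G_y$ is branching. A sentence in $\mathsf E_1$ is *admissible* if there is a variable $z$ such that all hard atoms under an even number of negations have the form $z(\pi)\precsim z(\pi')$. A sentence in $\mathsf A_1$ is admissible if its negation is.

Negation-free universal sentences are admissible for every signature. If at most one variable is branching, then all alternation-free sentences are admissible. The next proof adapts the counter method of [8, 12].

**Proposition 9.** *Let $\exists\pi_1\dots\exists\pi_n\,\psi$ be admissible, with $\psi$ quantifier-free, and let $S_1,\dots,S_n$ be open structures. Whether some tuple in $T(S_1)\times\dots\times T(S_n)$ satisfies $\psi$ is decidable in PSPACE, even if $G$ is part of the input. For fixed $G$ and $\psi$ it is in NL.*

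*Proof.* Put $\psi$ in negation normal form, and guess a set of its literals that makes it true propositionally. We describe a counting automaton $B$ that follows one path in each $S_i$ and checks these literals.

Initially all paths are *active*, and a path may become permanently inactive at any time. A move of $B$ is either a step of one path that keeps $z$, or a joint step of all active paths in which each of them changes $z$. Every tuple of paths is followed by some run: perform the $j$-th changes of $z$ together, and deactivate a path when it has no changes of $z$ left. Conversely, in every run the $j$-th changes of $z$ are simultaneous.

Hence $B$ can check a literal $z(\pi_i)\precsim z(\pi_j)$ in its finite control. The initial values must agree. Whenever path $i$ takes part in a joint step, path $j$ must take part with the same new value.

Consider any other literal, whose sides denote histories $s$ and $t$. The automaton guesses where a nonempty prefix $s'$ of $s$ and a nonempty prefix $t'$ of $t$ end, and remembers their last letters. It computes $\mathrm{cnt}$ of $s,t,s',t'$ in counters reserved for this literal.

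* The literal $\neg(s\precsim t)$ holds iff $|s|>|t|$, or the prefixes can be chosen with $|s'|=|t'|$ and different last letters.
* A remaining literal $s\precsim t$ is not hard. It holds iff $t'$ can be chosen with $\mathrm{cnt}(s)=\mathrm{cnt}(t')$. Indeed, this equality makes $s$ and $t'$ walks in the intersection graph, so Lemma 4 applies.

After guessing an alternative for each negated literal, we have $m$ linear inequalities on $d$ counters, with coefficients and constants in $\{-1,0,1\}$. Let $N$ be the number of states of $B$. Substitute the linear sets from (T1) into the inequalities and apply (T2). If some total satisfies the inequalities, then so does a total whose entries have $\mathrm{poly}(d,m)\cdot\log(2N)$ bits.

We can therefore guess a run of $B$ while storing only its current state and counters of this size. In general $d$, $m$ and $\log N$ are polynomial. For fixed $G$ and $\psi$, the numbers $d$ and $m$ are constant and $N$ is polynomial. ∎

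### 4.3 Model Checking Hypernode Automata

A slice depends on the actions before it and on those after it. For $u\in A^*$, let $I_u$ be the set of worlds that can be reached from $w_0$ immediately after performing the action sequence $u$, with $I_\varepsilon=\{w_0\}$. For $v\in A^+$, let $O_v$ be the set of worlds where some path with action sequence $v$ begins with a transition not labeled $\varepsilon$. Call the triples $(\delta(\hat q,u),I_u,O_v)$ *relevant*.

**Lemma 10.** *The automaton $\mathcal H$ accepts the traces from $w_0$ iff, for every relevant triple $(q,I,O)$, the set $T(K,I,O)$ is empty or satisfies $\gamma(q)$. The relevant triples can be enumerated in polynomial space.*

*Proof.* A path whose action sequence begins with $uv$ has three parts. The first performs $u$ and ends in $I_u$. The second is an $\varepsilon$-path to a world in $O_v$. The third witnesses that this world belongs to $O_v$. Any three such parts with matching endpoints can be concatenated. Hence slice $|u|+1$ of $R[uv]$ equals $T(K,I_u,O_v)$, and it is empty iff $R[uv]$ is.

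We can compute $I_{ua}$ from $I_u$, and $O_{av}$ from $O_v$, in polynomial time. Relevance is thus decided in polynomial space by guessing $u$ forwards and $v$ backwards. ∎

**Theorem 11.** *Model checking of automata whose formulas are all admissible is in PSPACE, even if the signature is part of the input. If the signature and the automaton are fixed, and all formulas are admissible and universal, it is in NL.*

*Proof.* The first claim follows from Lemma 10 and Proposition 9, applied to the negation when a formula is universal.

For the second claim, note that $O_{av}\subseteq O_a$ and that universal sentences pass to subsets. So only the sets $O_a$ with $a\in A$ matter. We may assume that every node has $n$ quantifiers. To find a violation, move $n$ paths from $w_0$ through a common guessed action sequence, storing only their current worlds $w_1,\dots,w_n$ and the current node $q$. Then guess $a$, and apply Proposition 9 to $\neg\gamma(q)$ with $S_i=(K,\{w_i\},O_a)$. This is an NL procedure, and NL is closed under complement. ∎

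In particular, the declassification policy of [1, Section 2] can be verified in polynomial time over any fixed domain.

### 4.4 Lower Bounds

A relation on words is *rational* if a nondeterministic finite automaton with several output tapes generates it. We evaluate formulas on such a relation by naming its tapes after variables and reading $\precsim$ as the prefix order.

**Lemma 12.** *Let $Y\subseteq X$ contain no acyclic variable. Let $U\subseteq\prod_{x\in Y}\Gamma_x^*$ be nonempty and rational, where $\Gamma_x$ is unary for periodic $x$. One can construct a conforming structure that $\mathcal H_\varphi$ accepts iff $U\models\varphi$, for all $\varphi$ whose atoms have the form $x(\pi)\precsim x(\pi')$ with $x\in Y$.*

*Proof.* For $x\in Y$, choose a vertex $s_x$ on a simple cycle of $G_x$, and on two different ones if $x$ is branching. Let $c$, and in the branching case $c'$, list the vertices of these cycles after $s_x$, up to and including the return to $s_x$. Neither word is a prefix of the other. Encode the $i$-th letter of $\Gamma_x$ by $(c')^{i-1}c$. This is a prefix code $h_x$. Hence $u\mapsto s_xh_x(u)$ maps words to walks in $G_x$, and it preserves and reflects the prefix order.

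Take an automaton for $U$ with one initial state, in which each transition writes at most one letter. Turn every state into a world in which each $x\in Y$ has the value $s_x$. Variables outside $Y$ are constant throughout. A transition that writes $\alpha$ on tape $x$ becomes an $\varepsilon$-path on which $x$ runs through $h_x(\alpha)$ and nothing else changes. A transition that writes nothing becomes an $\varepsilon$-transition. Finally, connect each final state to the initial state by the action. Every slice is then the encoded copy of $U$. ∎

Atoms between different variables are also preserved when the variables receive the same code. For equal tape alphabets, this can be arranged if their graphs are equal or have a branching intersection.

#### Encoding counter machines

Fix $k\ge1$ and a deterministic counter machine $M$ with $k-1$ inputs. A configuration is a vector $C\in\mathbb N^r$, with $r\ge k$, whose last entry is a program counter in $\{0,\dots,\ell\}$. The machine starts at $0$ and halts at $\ell\ge1$. Let $C^+$ be the successor of $C$, with $C^+=C$ for halting $C$. The vector $C^+-C$ has entries in $[-\ell,\ell]$. It depends only on the program counter and on which entries of $C$ are zero.

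Write $[C]=1^{C[1]}\#\cdots1^{C[r]}\#$. A *candidate* is a word $w=[C_0]\cdots[C_m]{\dashv}$ such that $C_0[j]=0$ for $j\ge k$ and $C_m$ is halting. The candidates form a regular language. A candidate is *valid* if $C_{i+1}=C_i^+$ for all $i<m$. Put $f(w)=[C_1]\cdots[C_m]$ and $g(w)=[C_0^+]\cdots[C_{m-1}^+]$, so that $w$ is valid iff $f(w)=g(w)$. With $w$ ranging over candidates, define
$$U_1=\{(w,f(w){\dashv})\}\cup\{(w,g(w){\dashv}{\dashv})\},$$
$$U_2=\{(w,1^{|w|+\ell})\}\cup\{(w,1^{|w|+\ell+C_{i+1}[j]-C_i^+[j]}) \mid i<m,\ j\le r\}.$$
Name the tapes $x$ and $y$, and let
$$\mathrm{val}_1(\pi)=\exists\rho\,\big(x(\rho)\approx x(\pi)\wedge y(\pi)\prec y(\rho)\big),$$
$$\mathrm{val}_2(\pi)=\forall\rho\,\big(x(\rho)\approx x(\pi)\to y(\rho)\approx y(\pi)\big).$$

**Lemma 13.** *For $e\in\{1,2\}$, the relation $U_e$ is effectively rational. A candidate $w$ is valid iff some pair in $U_e$ with first component $w$ satisfies $\mathrm{val}_e$.*

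*Proof.* The function $f$ is clearly rational. For $g$, guess the program counter and zero pattern of each $C_i$ with $i<m$, write $[C_i^+]$ while scanning $[C_i]$, and verify the guess. Exactly two pairs of $U_1$ have first component $w$. The only possible strict prefix relation between their second components is $f(w){\dashv}\sqsubset g(w){\dashv}{\dashv}$. It holds iff $f(w)=g(w)$.

The first part of $U_2$ is clearly rational. For the second part, guess $i$ and $j$, and write one $1$ per letter of $w$, with two exceptions. Write nothing for the $1$s in block $j$ of $[C_i]$, and write two for each $1$ in block $j$ of $[C_{i+1}]$. At the end, write another $\ell-(C_i^+-C_i)[j]\ge0$ letters. This produces the stated length. All second components for $w$ coincide iff all differences $C_{i+1}[j]-C_i^+[j]$ vanish. ∎

**Proposition 14.** *Let $x\ne y$. Acceptance by the fixed automaton $\mathcal H_\varphi$ is undecidable in each of the following cases:*

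1. *$\varphi=\exists\pi\;x(\pi)\precsim y(\pi)$, and $G_x\cap G_y$ is branching;*
2. *$\varphi=\exists\pi\,\mathrm{val}_1(\pi)$, and $x$ and $y$ are branching;*
3. *$\varphi=\exists\pi\,\mathrm{val}_2(\pi)$, $x$ is branching, and $y$ is not acyclic;*
4. *$\varphi=\varphi_{\rm ind}$, and $x$ and $y$ are branching.*

*Proof.* We apply Lemma 12. For the first three cases take $k=1$ and use, respectively, the relations $\{(f(w){\dashv},g(w){\dashv})\}$, $U_1$ and $U_2$. In each case $\varphi$ holds iff $M$ halts.

For the last case, it is undecidable whether a rational relation $R\subseteq\{0,1\}^*\times\{0,1\}^*$ contains all pairs [5, Theorem III.8.4]. Let $U$ consist of the pairs $(u{\dashv},v{\dashv})$ with $(u,v)\in R$, together with $(u{\dashv},\varepsilon)$ and $(\varepsilon,v{\dashv})$ for all binary words $u,v$. The formula $\varphi_{\rm ind}$ requires each combination of a first and a second component to extend to a pair in $U$. Combinations with an empty component always do. The combination $(u{\dashv},v{\dashv})$ does iff $(u,v)\in R$. ∎

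To climb the arithmetical hierarchy, we arrange the inputs of $M$ in a tree whose levels are existentially definable.

**Proposition 15.** *Let $x\neq y$, let $x$ be branching, and let $k\geq1$. If $y$ is branching, then acceptance by $\mathcal H_\varphi$ is $\Sigma^0_k$-hard for some fixed $\varphi\in\mathsf E_k$. If $y$ is periodic, the same holds for some fixed $\varphi\in\mathsf E_{k+1}$. The reductions are uniform in $k$.*

*Proof.* Let $\Phi_1(n_1,\dots,n_{k-1})$ say that $M$ halts on this input. For $1\le j<k$, let
$$\Phi_{j+1}(n_1,\dots,n_{k-j-1})\iff\exists n\ \neg\Phi_j(n_1,\dots,n_{k-j-1},n).$$
By Kleene's normal form and the universality of counter machines, deciding $\Phi_k$ for a given $M$ is $\Sigma^0_k$-hard, uniformly in $k$.

Let $e=1$ if $y$ is branching, and $e=2$ otherwise. For $0\le i<k$, call the words $1^{n_1}\#\cdots1^{n_i}\#$ the words of *level* $i$. Give candidates level $k$. Add to $U_e$ all pairs $(u,\varepsilon)$ where $u$ has level less than $k$. The relation stays rational, and Lemma 13 still applies to candidates.

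Among these words, a word of level $i$ has one proper prefix on each lower level and no others. Every word of level less than $k$ extends to a candidate. So the level of $x(\pi)$ is $i$ iff
$$\mathrm{lev}_i(\pi)=\exists\rho_0\dots\exists\rho_k\,\big(x(\rho_0)\prec\dots\prec x(\rho_k)\ \wedge\ x(\rho_i)\approx x(\pi)\big)$$
holds. Define
$$\theta_1(\pi)=\exists\pi'\,\big(\mathrm{lev}_k(\pi')\wedge x(\pi)\prec x(\pi')\wedge\mathrm{val}_e(\pi')\big),$$
$$\theta_{j+1}(\pi)=\exists\pi'\,\big(\mathrm{lev}_{k-j}(\pi')\wedge x(\pi)\prec x(\pi')\wedge\neg\theta_j(\pi')\big).$$
Suppose $x(\pi)=1^{n_1}\#\cdots1^{n_{k-j}}\#$. Then $\theta_j(\pi)$ holds iff $\Phi_j(n_1,\dots,n_{k-j})$ does. For $j=1$ this is Lemma 13, and the general case follows by induction. Hence $\varphi=\exists\pi\,(\mathrm{lev}_0(\pi)\wedge\theta_k(\pi))$ holds iff $\Phi_k$ does.

The formulas $\mathrm{lev}_i$ are existential, so $\theta_j$ has a prenex form with $j+e-1$ blocks, the first of them existential. Thus $\varphi$ has a prenex form in $\mathsf E_{k+e-1}$, and it does not depend on $M$. Apply Lemma 12. ∎

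#### Hardness in the decidable cases

**Proposition 16.** *If some $G_x$ has at least two vertices, then $\mathrm{MC}(G)$ is PSPACE-hard for a fixed automaton with admissible existential formulas. If some $G_x$ has a cycle, it is PSPACE-hard for input automata with negation-free universal formulas.*

*Proof.* Take NFAs $N_1,\dots,N_n$ over $\{0,1\}$, with $n\ge2$, and distinct walks $h_1,\dots,h_n$ in $G_x$. We use the actions $0$, $1$ and $a$. The structure contains the NFAs, with their letters as actions. The action $a$ leads from $w_0$ to their initial states. It also leads from each accepting state of $N_i$ to an $\varepsilon$-path on which $x$ has history $h_i$, and from the end of that path to a dead end.

For the action sequence $auaa$ with $u\in\{0,1\}^*$, the last slice contains the history $h_i$ iff $N_i$ accepts $u$. The hypernode automaton counts occurrences of $a$ up to three. It carries $\varphi$ at count two, and $\exists\pi\,x(\pi)\precsim x(\pi)$ or $\forall\pi\,x(\pi)\precsim x(\pi)$ elsewhere.

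For the first claim, let $n=2$, let $N_1$ accept every word, let $h_1,h_2$ be single letters, and take $\varphi=\exists\pi\exists\pi'\,\neg(x(\pi)\precsim x(\pi'))$. The structure is accepted iff $N_2$ accepts every word.

For the second claim, choose $|h_i|=i$ and take $\varphi=\forall\pi_1\dots\forall\pi_n\bigvee_{i<j}x(\pi_i)\approx x(\pi_j)$. The structure is accepted iff the languages of the $N_i$ have empty intersection. Both NFA problems are PSPACE-hard [16, 21]. ∎

The next result excludes the running time stated in [1], which is at most exponential in the specification when the structure is fixed.

**Proposition 17.** *There is a fixed structure over three Boolean variables whose model-checking problem is not in EXPTIME. There is a fixed structure over one variable with three values whose model-checking problem is not elementary.*

*Proof.* Apply Lemma 12 to $\{(1^i,1^j,1^{i+j})\mid i,j\ge0\}$, with a common code for the tapes $x,y,z$. Let $\pi$ represent the length of $x(\pi)$. Addition is defined by
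$$\exists\rho\,\big(x(\rho)\approx x(\pi_1)\wedge y(\rho)\approx x(\pi_2)\wedge z(\rho)\approx x(\pi_3)\big).$$
So the theory of $(\mathbb N,+)$, which needs doubly exponential time [9], reduces to model checking in polynomial time.

For one variable, use the language $\{0,1\}^*\cup\{0,1\}^*1{\dashv}$. Its non-maximal elements are the binary words. Such a word ends in $1$ iff one of its immediate successors is maximal. We can therefore quantify over a binary word and treat its nonempty prefixes as its labeled positions. This expresses satisfiability of first-order logic on finite words, which is not elementary [21]. ∎

### 4.5 The Classification

**Theorem 18.** *Let $G$ have $b$ branching and $p$ periodic variables, and let $k\ge1$.*

1. *Suppose $b=0$, or $b=1$ and $p=0$. Then $\mathrm{MC}(G)$ is decidable, and it is in PSPACE for every fixed automaton. If some variable has at least two values, it is PSPACE-complete for some fixed automaton.*
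2. *Suppose $b=1$ and $p\ge1$. Then $\mathrm{MC}(G)$ is PSPACE-complete for alternation-free node formulas. It is $\Sigma^0_k$-complete for node formulas in $\mathsf E_{k+1}$, and $\Pi^0_k$-complete for node formulas in $\mathsf A_{k+1}$.*
3. *Suppose $b\ge2$. Then $\mathrm{MC}(G)$ is $\Sigma^0_k$-complete for node formulas in $\mathsf E_k$, and $\Pi^0_k$-complete for node formulas in $\mathsf A_k$.*

*In cases 2 and 3, each $\Sigma^0_k$ or $\Pi^0_k$ lower bound holds for a fixed automaton with one node. In these cases the unrestricted problem is many-one equivalent to truth in first-order arithmetic.*

*Proof.* Case 1 follows from Lemma 10 and Propositions 5, 7 and 16. The first claim of case 2 follows from Theorem 11 and Proposition 16.

For the remaining upper bounds, Lemma 10 computes a finite conjunction of conditions $T(S)\models\gamma(q)$ that is equivalent to acceptance. We may let trace quantifiers range over finite paths, on which quantifier-free formulas are decidable. So a formula in $\mathsf E_k$ gives a $\Sigma^0_k$ condition, and a formula in $\mathsf A_k$ gives a $\Pi^0_k$ condition. Both classes are effectively closed under finite conjunction. The same translation reduces the unrestricted problem to arithmetic.

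If $b=1$, the innermost quantifier block is decidable once the outer paths are given. To see this, represent each outer path by an open structure with a single path and apply Proposition 9, after negating the block if it is universal. This saves one level.

Proposition 15 gives the $\Sigma^0_k$ lower bounds. By Lemma 12, negating its sentences gives the $\Pi^0_k$ lower bounds. Since the reductions are uniform in $k$, they also reduce truth in arithmetic to $\mathrm{MC}(G)$. ∎

**Corollary 19.** *For unrestricted variables $X$ over a domain $\Sigma$, model checking of hypernode automata is decidable iff $|\Sigma|\le2$ or $|X|=1$.*

*Proof.* The complete graph on $\Sigma$ is acyclic for $|\Sigma|=1$, periodic for $|\Sigma|=2$, and branching otherwise. ∎

**Corollary 20.** *Fix a quantifier prefix $P\in\{\exists,\forall\}^+$. For prenex node formulas with prefix $P$, the problem $\mathrm{MC}(G)$ is undecidable iff at least one of the following holds:*

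1. *$G_x\cap G_y$ is branching for some $x\ne y$;*
2. *$|P|\ge2$ and $b\ge2$;*
3. *$P$ contains both quantifiers, $b\ge1$, and $b+p\ge2$.*

*Proof.* Undecidability follows from the first three sentences of Proposition 14 and their negations, padded with unused quantifiers.

Suppose that none of the conditions holds. If $|P|=1$, every hard atom has the form $x(\pi)\precsim x(\pi)$. These atoms are true, so we may rewrite all of them with one variable $z$ and apply Theorem 11. If $|P|\ge2$, then $b\le1$. Either $P$ is alternation-free and Theorem 11 applies, or we are in case 1 of Theorem 18. ∎

## 5 Related work

The closest work is [1], whose May 2023 version supplies the definitions and claims discussed here. The journal version [2] adds synchronous nodes. It again announces decidability, for specifications in which each node is either synchronous or asynchronous. We do not treat synchronous nodes.

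Model checking is undecidable for $H_\mu$ [13], for HyperLTL with stuttering or contexts [6], and for asynchronous HyperLTL [4]. Regaud and Zimmermann showed that for these extensions of HyperLTL it is equivalent to truth in second-order arithmetic [19, 20]. Those results concern temporal logics on infinite traces. Hypernode formulas see only finite histories and their prefix order, and they reach exactly first-order arithmetic.

Encoding Post's problem in rational relations is classical [5], and Barceló, Figueira and Libkin [3] study the resulting limits for query languages. The relation $U_2$ uses the familiar idea of detecting one faulty step of a computation by counting (cf. [15]). Treating languages of polynomial growth by counting goes back to Ginsburg and Spanier [10].

Filiot, Mazzocchi and Raskin [8] give PSPACE and NL bounds for an existential logic on transducers, with prefix tests on inputs and negated prefix tests on outputs. The use of counters to locate a mismatch appears earlier in [12]. Proposition 9 is their method, extended to several variables and, through Lemma 4, to positive atoms that are not hard. This extension is what gives the upper bounds in the middle case of Theorem 18. We are not aware of an earlier classification of hypernode model checking by variable types or alternation levels.

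## 6 Conclusion

Whether hypernode automata can be model checked depends only on the numbers of branching and periodic variables in the signature. Without branching variables, or with only one variable that has cycles, the full formalism is decidable, and fixed specifications need only polynomial space. One branching variable together with periodic ones allows exactly the alternation-free prefixes. With two branching variables even these are undecidable, although negation-free universal policies remain decidable.

Signatures constrain each variable separately. A natural next step is to classify constraints on joint changes, such as groups of variables that always change together.
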